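# Suggesting Popular Items without Counters under Arbitrary Imitation

Claude

*Autonomous unpublished manuscript*

**Abstract**—A system that suggests $s$ items to each user distorts the selections from which it has to learn which items are popular. We determine how well such a system can do without counters. Our main assumption on users is that their selections outside the suggestion set follow the true popularity. We give a parameter-free rule that stores $s+2$ item names and whose limit distribution does not depend on how users imitate. In the limit, its suggestions have expected true popularity within $(\ln s+4)/s$ of the best possible, for every popularity distribution, and its suggestion frequencies induce the true ranking. The leading term is optimal: every counter-free rule with $s+s^{o(1)}$ names loses $(1-o(1))(\ln s)/s$ on some distribution, even if nobody imitates. The rule reaches this order of loss after a number of users that is polynomial in $s$ and independent of the number of items and their popularities. A variant tolerates imitation that adapts to the history. As a by-product, the cache replacement rule CLIMB is asymptotically minimax optimal among counter-free rules.

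**Index Terms**—Popularity bias, suggestion, imitation, self-organizing lists, finite memory, caching.

## 1 Introduction

We consider a system that shows each user a few suggested items, such as tags or queries, and observes which item the user selects. The user may take a suggested item or *write in* any other. The system wants to suggest the items that would be selected most often if nothing were suggested. Since users tend to take what they are shown, an item may be selected often only because it is suggested often.

Vojnović, Cruise, Gunawardena, and Marbach [1] posed this problem and looked for lightweight, self-tuning solutions. They showed that suggesting the most selected items (`TOP`) can lock onto a wrong set, and they analyzed three randomized alternatives, `PROP`, `M2S`, and `FM2S`. Of these, `M2S` keeps no counters and still recovers the true ranking. They left open the speed of convergence, better rules, and other models of user choice.

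The three alternatives pay for their robustness with the quality of their suggestions. On a simple example (Section 7), each gives up a constant share of the total popularity, however large $s$ is. With a counter for every item and a constant imitation rate this loss can be avoided, since popularity can be estimated from write-ins [1, Lemma 1]. The question is whether a rule as light as `M2S` can be both immune to imitation and nearly optimal, and what exactly it must lose.

We answer this question. The smallest possible worst-case loss is $(1+o(1))(\ln s)/s$. To first order, it is the same whether users ignore the suggestions or imitate them in an arbitrary, unknown way.

Section 2 states the problem, Section 3 summarizes the results, and Section 4 relates them to earlier work. Section 5 defines the algorithms, Section 6 gives the theorems, and Section 7 evaluates an example. The proofs are in the Appendix.

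## 2 Problem Formulation

### 2.1 Ranking and Suggesting Items

There are $c$ items, with true popularities $r_1\ge\dots\ge r_c>0$ that sum to one. The system knows neither these values nor their order. We write $r(A)=\sum_{i\in A}r_i$. The *loss* of a set $A$ of $k$ items is

$$L(A)=r_1+\dots+r_k-r(A).\tag{1}$$

For a suggestion set $S$, this is the fraction of users whose own choice is missing from $S$, in excess of the unavoidable minimum. We also use the precision of [1], $\mathrm{prec}(S)=|\{i\in S:r_i\ge r_s\}|/s$.

A *counter-free rule with $m$ names*, where $s\le m<c$, stores an ordered list $\sigma=(\sigma_1,\dots,\sigma_m)$ of distinct items. For each user, it suggests $s$ of the listed items in some order, observes the selection, and forms a new list. It may use fresh random bits, but only the list survives to the next user. We require the rule to be invariant under renaming of the items. Without this requirement, the order of the list relative to the alphabet could encode counters.

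The class contains `M2S` and the cache replacement rules LRU, FIFO, and CLIMB.

### 2.2 User's Choice Model

User $t$ sees an ordered display $D_t$ of a set $S_t$ of $s$ items. Conditional on the history, including the state and random choices of the system, we assume that

$$\Pr\{\text{user }t\text{ selects }i\}=(1-p_t)\,r_i\qquad\text{for every }i\notin S_t,\tag{2}$$

where the imitation probability satisfies $0\le p_t\le p<1$. Neither $p_t$ nor $p$ is known to the system.

*We assume nothing about how the remaining probability is divided within $S_t$.* Imitators may favor the first position, follow the crowd, or act maliciously. The substance of (2) is that the urge to imitate does not depend on which unsuggested item a user prefers. We distinguish two cases.

**Case 1 (oblivious imitation).** Here $p_t=p_t(D_t)$ is an arbitrary function of the time and the display. This includes the model of [1], in which $p_t=p_{S_t}$ and imitators sample from $r$ restricted to $S_t$.

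**Case 2 (adaptive imitation).** Here $p_t$ may depend on the whole history, including the state of the system.

Imitation is oblivious except in Section 6.4.

## 3 Summary of Results

Our rule is called `HAT` (hide-and-transpose). It stores $s+2$ names and hides a random pair of neighbors from each user. The two hidden items compete through write-ins. Exchanging them leaves the display unchanged, so any effect of the display acts equally on a move and on its reverse.

First, we show that the limit distribution of the list is the same for all user behaviors. The limit loss is at most $(\ln s+4)/s$ for every $r$ and $c$, and more popular items are suggested more often (Theorem 1).

Second, we prove a matching lower bound for counter-free rules with $s+s^{o(1)}$ names. We also show that hiding is necessary: a counter-free rule that displays everything it stores can be made to lose almost $1/4$ (Theorem 2).

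Third, we bound the speed of convergence. From any initial list, the average loss is at most $(\ln s+O(1))/s$ after about $s^8/(1-p)$ users, up to a logarithmic factor. The bound involves neither $r$ nor $c$ (Theorem 3).

Finally, for every fixed $p<1$, a variant of `HAT` has long-run loss at most $(\ln s+O(1))/s$ under adaptive imitation (Theorem 4).

## 4 Related Work

The problem comes from [1], as does the idea of trusting only selections of unsuggested items. Analytis et al. [2] study the limit rankings of general rank-driven reinforcement. Tennenholtz et al. [3] study regret under popularity bias, with no restriction on memory. Randomizing adjacent pairs to cancel presentation bias goes back to Radlinski and Joachims [4] and is used in BubbleRank [5]. Those methods display the pair and accumulate clicks, whereas `HAT` hides the pair and accumulates nothing.

The moves of `HAT` are those of the transposition heuristic [6], whose version for a truncated list is CLIMB. Its product-form stationary distribution is classical [7], [8]. CLIMB was conjectured to be the best finite-memory replacement rule for every $r$ (see [7]). Phelps and Thomas [9] proved optimality when all items but one are equally popular, and Gast and Van Houdt [10] disproved the general conjecture. We show that, among counter-free rules, its worst-case form holds to first order. We know of no earlier bound on the loss of a counter-free rule with $s+O(1)$ names that tends to zero uniformly in $r$ and $c$, even without imitation.

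The closest recent results concern lists that contain *all* items. Coester [11] proved, by an injection, that transposition has stationary search cost at most one above the optimum. Mizgerd [12] proved a constant excess cost after $c^{29}$ requests. In our setting almost all items may be unlisted, and their competition for the last position causes the logarithm in the loss.

Our convergence proof follows the strategy of [12] and of Liu et al. [13], which uses entropy dissipation in place of mixing. Like [12], it also perturbs very small popularities. Our lower bound uses a flow balance across cuts, in the spirit of Hellman and Cover [14], applied to list positions.

## 5 Algorithms

For a list $\sigma$ and an item $i\ne\sigma_1$, let $\sigma^i$ be the list obtained by *promoting* $i$. A listed item is promoted by exchanging it with its predecessor. An unlisted item is promoted by putting it in place of $\sigma_m$.

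### 5.1 A Naive Algorithm

The rule `CLIMB` stores $m=s$ names, suggests all of them, and promotes the selected item unless it is already first. It is nearly optimal in the model of [1] with a constant imitation probability (Corollary 2). It relies on the choices made within the suggestion set, and it fails under (2).

### 5.2 Hide-and-Transpose

Let $m=s+2<c$.

> `HAT` (HIDE-AND-TRANSPOSE)
> *Init:* any list $\sigma$ of $m$ distinct items
> *For each user:*
> 1. Draw $K$ uniformly from $\{1,\dots,m\}$.
> 2. Hide $\sigma_K$ and $\sigma_{K+1}$, where $\sigma_{m+1}$ means $\sigma_1$. Suggest the other $s$ items in list order.
> 3. **If** $K<m$ and the user selects $\sigma_{K+1}$, promote it.
> 4. **If** $K=m$ and the user selects an unlisted item, promote it.

All other selections are ignored. Each listed item is hidden with probability $2/m$.

### 5.3 Redrawing at Write-Ins

Adaptive users could bias `HAT` by writing in more often when the hidden pair is in the right order. The variant `HAT-W` removes this possibility. It draws a new $K$ only after a write-in, once any resulting promotion has been made. It therefore stores the random index $K$ in addition to the list.

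## 6 Analytical Results

On lists of $m$ distinct items, define

$$w(\sigma)=\prod_{k=1}^m r_{\sigma_k}^{\,m+1-k},\qquad \mu(\sigma)=\frac{w(\sigma)}{\sum_\tau w(\tau)}.\tag{3}$$

We identify a list with its set of items when writing $i\in\sigma$, $r(\sigma)$, or $L(\sigma)$.

### 6.1 Hide-and-Transpose

**Theorem 1.** *For every $r$, every initial list, and every oblivious user behavior, `HAT` has the following properties.*

1. ***Limit distribution.*** *The distribution of the list converges to $\mu$.*
2. ***Loss.*** *With $m=s+2$,*
$$\lim_{t\to\infty}\mathbb E\,L(S_t)\le\frac{\ln m+4}{m}\le\frac{\ln s+4}{s}.$$
3. ***Limit ranking.*** *The frequency with which item $i$ is suggested converges almost surely to $f_i=\frac sm\,\mu\{\sigma:i\in\sigma\}$. Moreover, $f_i>f_j$ if and only if $r_i>r_j$.*

**Proof.** See Appendix A.1. □

None of these limits depends on $p$, so there is no imitation threshold like that of `TOP`. By item 3, an observer who records the suggestions learns the ranking of all $c$ items.

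Item 2 rests on the following fact. In the steady state, an item is exponentially unlikely to be last if the list holds much less popular items, so it is unlikely to be evicted. By reversibility, such an item is equally unlikely to be entering the list. It therefore cannot be absent often.

The same argument bounds the precision.

**Corollary 1.** *Let $W$ be the number of listed items outside $\{1,\dots,m\}$. For $1\le n\le\min(m,c-m)$,*

$$\mu\{W\ge n\}\le\frac1{r_m}\prod_{k=1}^{n-1}\frac{r_{m+k}}{r_m}.$$

*In particular, if $r_i\propto i^{-a}$ with a fixed $a>1$, the limit mean precision of `HAT` is $1-O(\sqrt{(\ln s)/s})$, uniformly in $c$.*

It also applies to the naive algorithm when imitation is benign.

**Corollary 2.** *In the model of [1] with a constant imitation probability $p<1$, the stationary mean loss of `CLIMB` is at most $(\ln s+2)/s$. In particular, under independent requests, the stationary miss probability of a CLIMB cache of size $s$ exceeds that of the best static cache by at most $(\ln s+2)/s$.*

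### 6.2 Lower Bounds

**Theorem 2.** *Consider any counter-free rule with $m=s+g$ names. The rule may depend on $c$.*

1. ***No imitation.*** *Let $s\ge8$ and $c=m+\lceil s/\ln s\rceil$. There are a distribution $r$ and an initial list such that, if users select independently from $r$,*
$$\lim_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,L(S_t)\ge\frac{\ln s-\ln(g+\ln s)-2\ln\ln s-5}{s}.$$
2. ***No hiding.*** *Let $g=0$ and $c>3s$. There are a distribution $r$, an initial list, and an oblivious user behavior with $p=1/2$ such that, for all $t$,*
$$\mathbb E\,L(S_t)\ge\frac14-\frac{s}{c-s}.$$

**Proof.** See Appendix A.3. □

Theorems 1 and 2 and Corollary 2 together give our main conclusion.

**Corollary 3.** *Let $2\le g\le s^{o(1)}$. Among counter-free rules with at most $s+g$ names, the smallest worst-case long-run mean loss is*

$$(1+o(1))\,\frac{\ln s}{s}\qquad(s\to\infty),$$

*and `HAT` attains it. The worst case is over $c$, $r$, the initial list, and all oblivious user behaviors. The same formula holds if users never imitate, and then `CLIMB` attains it too.*

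### 6.3 Convergence Speed

The list can take arbitrarily long to mix, since very unpopular items are rarely promoted. The loss becomes small regardless.

**Theorem 3.** *For every $r$, every initial list, every oblivious user behavior, and every $T\ge1$, `HAT` satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E\,L(S_t)\le\frac{\ln m+6}{m}+\frac{14\,m^7\ln(mT)}{(1-p)\,T}.$$

**Proof.** See Appendix A.4. □

Since the initial list is arbitrary, the bound applies afresh after any change in the true popularity. The rule does not need to detect the change.

### 6.4 Adaptive Imitation

**Theorem 4.** *Suppose that imitation is adaptive with $p_0\le p_t\le p$, and let $\kappa=(1-p_0)/(1-p)$. Under `HAT-W`, the following hold almost surely.*

1. ***Limit ranking.*** *The fraction of write-ins at which item $i$ is being suggested converges to $f_i$.*
2. ***Loss.***
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^TL(S_t)\le\frac{\ln(\kappa m)+2+2\kappa}{m}.$$

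**Proof.** See Appendix A.5. □

Adaptive users can influence how long a display lasts, but they cannot influence which display comes next.

## 7 Numerical Results

We compare the rules on one example, using the limit formulas of [1]. No simulation is involved. Let $c=2s$, with $s$ items of popularity $3/(4s)$ and $s$ items of popularity $1/(4s)$. Users follow the model of [1] with a constant $p$. Here $L(S)=(1-\mathrm{prec}(S))/2$.

| Rule | Source of formula | Precision as $s\to\infty$ | Loss as $s\to\infty$ |
|---|---|---|---|
| `TOP`, worst limit set, $p>1/3$ | [1, Theorem 1] | $0$ | $0.5$ |
| `PROP` | [1, Theorem 2] | $1/2$ | $0.25$ |
| `M2S` | [1, Theorem 3] | $\sqrt3/(1+\sqrt3)$ | $0.183$ |
| `FM2S` | [1, Theorem 5] | $3/4$ | $0.125$ |
| `HAT` | Theorem 1 above | $1$ | $0$ |

For `M2S`, the probability of suggesting $k$ popular items is proportional to $\binom sk^23^k$. This distribution concentrates where $k^2=3(s-k)^2$.

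The guarantee of Theorem 1 falls below $1/8$ at $s=64$ and is about $0.011$ at $s=1000$. For very short displays, such as the seven tags considered in [1], it is weak. We claim no improvement in that range.

## 8 Concluding Remarks

Two hidden names make a counter-free rule immune to imitation, at no first-order cost in worst-case loss. We have not tried to optimize the exponent in Theorem 3, and we have no finite-time bound for adaptive imitation. It also remains to determine whether one hidden name suffices, and the exact loss when the number of hidden names is a power of $s$.

## Appendix

We write $x^+=\max(x,0)$ and $\ln^+x=(\ln x)^+$.

### A.1 Proof of Theorem 1

**Item 1.** Let $j$ be the item displaced when $i$ is promoted in $\sigma$. Then $(\sigma^i)^j=\sigma$. In (3), the exponent of $r_i$ rises by one and that of $r_j$ falls by one, so

$$w(\sigma)\,r_i=w(\sigma^i)\,r_j.\tag{4}$$

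Exactly one value of $K$ permits the move from $\sigma$ to $\sigma^i$. Let $D$ be the corresponding display. By (2), the list is a Markov chain with

$$P_t(\sigma,\sigma^i)=\frac{1-p_t(D)}{m}\,r_i,\qquad P_t(\sigma,\sigma)\ge1-\frac1m\ge\frac12.\tag{5}$$

The reverse move uses the same $K$. It also uses the same $D$, since only hidden positions have changed. By (4), every $P_t$ is reversible with respect to $\mu$.

Let $P$ be the kernel (5) with $p_t\equiv0$. It is aperiodic. It is irreducible, because any list $\tau$ is reached by promoting $\tau_1$ to the first position, then $\tau_2$ to the second, and so on. Hence $P^n$ is positive for some $n$.

Since $P_t\ge(1-p)P$ entrywise, every product of $n$ consecutive kernels is at least $(1-p)^nP^n$. Doeblin's argument now gives geometric convergence to $\mu$, uniformly in the starting time and state.

**Item 2.** Define

$$\Lambda(\tau)=\sum_{k<m}\ln^+\frac{r_{\tau_m}}{r_{\tau_k}},\qquad G(y,\theta)=\{\tau:\Lambda(\tau)\ge y,\ r_{\tau_m}\ge\theta\}.$$

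The next two lemmas hold for every $1\le m<c$. The paths in Lemma 1 are needed only in Appendix A.4.

**Lemma 1.** *For $y,\theta\ge0$, there is an injection $\tau\mapsto\tau^*$ from $G(y,\theta)$ to the set of lists such that $w(\tau^*)\ge e^yw(\tau)$. Each $\tau$ is joined to $\tau^*$ by a path of fewer than $m$ promotions, with these properties:*

*(a) every step increases $w$ and promotes an item of popularity at least $\theta$;*

*(b) no pair (list, promoted item) occurs twice among all the paths.*

**Proof.** Fix the set $A$ of listed items, which the map will preserve. Let

$$H=\Big\{i\in A:\ r_i\ge\theta,\ \sum_{j\in A}\ln^+\frac{r_i}{r_j}\ge y\Big\}.$$

An ordering of $A$ lies in $G(y,\theta)$ exactly when its last item is in $H$. Suppose that $H$ is nonempty, and let $\rho=\min_{i\in H}r_i$. Both conditions defining $H$ are monotone in $r_i$. Thus $H=\{i\in A:r_i\ge\rho\}$, and

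$$\prod_{j\in A\setminus H}\frac{\rho}{r_j}\ge e^y.$$

An ordering that ends in $H$ can be written uniquely as

$$\tau=B_1\,i_1\,B_2\,i_2\cdots B_n\,i_n,$$

where $H=\{i_1,\dots,i_n\}$ and the $B_k$ are possibly empty blocks of items from $A\setminus H$. Set

$$\tau^*=i_1\,B_1\,i_2\,B_2\cdots i_n\,B_n.$$

The blocks can be read off from $\tau^*$, so the map is injective. Also,

$$\frac{w(\tau^*)}{w(\tau)}=\prod_{k=1}^n\prod_{j\in B_k}\frac{r_{i_k}}{r_j}\ge e^y.$$

For the path, promote $i_n$ through $B_n$, then $i_{n-1}$ through $B_{n-1}$, and so on. This takes $|A\setminus H|<m$ steps and satisfies (a). While $i_k$ is being promoted, the list has the form

$$B_1\,i_1\cdots B_{k-1}\,i_{k-1}\;B'\,i_k\,B''\;i_{k+1}\,B_{k+1}\cdots i_n\,B_n,\qquad B_k=B'B''.$$

This list determines $A$ and hence $H$. Together with $i_k$, it determines all the blocks and hence $\tau$. A single path never repeats a list, by (a). This proves (b). □

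For a list $\sigma$, let $I=I(\sigma)$ be a most popular unlisted item, and let $Y=\Lambda(\sigma^I)$.

**Lemma 2.** *For every list $\sigma$ and every $x\ge0$,*

$$L(\sigma)\le m\,r_I\qquad\text{and}\qquad L(\sigma)\le\frac{1+x}{m}+r_I\big(\min(Y,m)-x\big)^+.$$

**Proof.** Let $U=\sum_{j\in\sigma}(1-r_j/r_I)^+$, so that $U\le m$. Bound the term for $\sigma_m$ by one, and use $1-z\le\ln(1/z)$ for the other terms. This gives $U\le1+Y$.

Pair the unlisted items of $\{1,\dots,m\}$ with the listed items outside that set. Each of the former has popularity at most $r_I$, so $L(\sigma)\le r_IU$. Moreover,

$$r(\sigma)\ge\sum_{j\in\sigma}\min(r_j,r_I)=r_I(m-U).$$

If $r_I\ge1/m$, it follows that $L(\sigma)\le1-r(\sigma)\le U/m$. In all cases, therefore,

$$L(\sigma)\le\min(r_I,1/m)\,U.$$

The two claims follow from $U\le m$ and $U\le1+x+(\min(Y,m)-x)^+$. □

Lemma 1 with $\theta=0$ gives $\mu\{\Lambda\ge y\}\le e^{-y}$. The map $(\sigma,i)\mapsto(\sigma^i,\sigma_m)$ is a bijection on pairs consisting of a list and an unlisted item. By (4), for $y\ge0$,

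$$\begin{aligned}\mathbb E_\mu\big[r_I1_{Y\ge y}\big]&\le\sum_\sigma\sum_{i\notin\sigma}\mu(\sigma)\,r_i\,1_{\Lambda(\sigma^i)\ge y}\\&=\sum_\tau\sum_{j\notin\tau}\mu(\tau)\,r_j\,1_{\Lambda(\tau)\ge y}\le e^{-y}.\end{aligned}\tag{6}$$

Integrating over $y\ge x$ and applying Lemma 2, we obtain

$$\mathbb E_\mu\Big(L(\sigma)-\frac{1+x}{m}\Big)^+\le e^{-x}\qquad(x\ge0).\tag{7}$$

The choice $x=\ln m$ gives

$$\mathbb E_\mu L(\sigma)\le\frac{\ln m+2}{m}.\tag{8}$$

Finally, the suggestion set $S$ of `HAT` satisfies

$$L(S)\le L(\sigma)+r(\sigma\setminus S),\qquad\mathbb E\big[r(\sigma\setminus S)\mid\sigma\big]=\frac{2r(\sigma)}{m}\le\frac2m.\tag{9}$$

Item 2 follows from item 1, (8), and (9). The last inequality in its statement holds because $(\ln x+4)/x$ decreases for $x\ge1$.

**Item 3.** By item 1, the indicators $1_{i\in S_t}$ have means that tend to $f_i$ and covariances that decay geometrically. Their averages therefore converge almost surely to $f_i$.

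Replacing $j$ by $i$ is a bijection from the lists that contain $j$ but not $i$ to those that contain $i$ but not $j$. Such lists exist because $c>m$. The replacement multiplies $w$ by a positive power of $r_i/r_j$. Hence $f_i-f_j$ has the sign of $r_i-r_j$. □

### A.2 Proof of Corollaries 1 and 2

**Corollary 1.** If $W\ge n$, then $r_I\ge r_m$, and at least $n-1$ of the first $m-1$ positions hold items outside $\{1,\dots,m\}$. Thus $Y\ge\sum_{k<n}\ln(r_m/r_{m+k})$, and (6) gives the stated bound.

For $r_i\propto i^{-a}$, we have $1/r_m\le\zeta(a)m^a$. Also, $\ln(1+k/m)\ge k/(2m)$ for $k\le m$. Hence

$$\mu\{W\ge n\}\le\zeta(a)\,m^a\,e^{-an(n-1)/(4m)},$$

which gives $\mathbb E_\mu W=O(\sqrt{m\ln m})$. It remains to note that $\mathrm{prec}(S)\ge1-(W+2)/s$.

**Corollary 2.** Under `CLIMB`, an unlisted item $i$ is promoted with probability $(1-p)r_i$. A listed item $i\ne\sigma_1$ is promoted with probability $(1-p+p/r(\sigma))r_i$, and this move preserves $r(\sigma)$. In both cases, the factor multiplying $r_i$ is the same for the reverse move. By (4) and irreducibility, $\mu$ is the unique stationary distribution. Now apply (8) with $m=s$. The statement on caches is the case $p=0$. □

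### A.3 Proof of Theorem 2

**Item 1.** Put

$$\lambda=\ln s\ge2,\qquad d=g+\lambda,\qquad R=1+\frac1d,\qquad\Delta=\ln\frac{s}{d\lambda^2}.$$

We must prove a loss of at least $(\Delta-5)/s$, so we may assume $\Delta>5$. Note that $\Delta\le\lambda$ and $d\le s/\lambda^2$. Give $s$ *popular* items the probability $Rb$ each, and all other items the probability $b$, where $b$ normalizes the sum.

Extend the list to an arrangement $\xi$ of all $c$ items. At every step, place the unlisted items in positions $m+1,\dots,c$ in a fresh uniform order. Then $\xi$ is a time-homogeneous Markov chain, and each step moves the item in position $a$ to position $\pi(a)$ for a random permutation $\pi$. Renamings act transitively on arrangements. By invariance, the distribution $Q_k$ of $\pi$ therefore depends only on the position $k$ of the selected item.

Start from a uniform arrangement, and let $\nu$ be the Cesàro limit of the distributions of $\xi$. It is stationary. It suffices to bound the mean loss under $\nu$, since some deterministic initial list does at least as badly as the uniform one.

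Let $\chi_a$ indicate that position $a$ holds a popular item, and let $h_a=\mathbb E_\nu\chi_a$. All positions $a>m$ have the same value, which we call $h_0$.

**Lemma 3.** *For every nonempty proper set $V$ of positions, $\min_{a\in V}h_a\le R\max_{a\notin V}h_a$.*

**Proof.** A permutation $\pi$ moves the same number $e(\pi)$ of items out of $V$ as into $V$. The mean number of popular items in $V$ is stationary, and $b\le r_{\xi_k}\le Rb$. Therefore

$$\begin{aligned}0&=\sum_{k,\pi}Q_k(\pi)\,\mathbb E_\nu\Big[r_{\xi_k}\Big(\sum_{a\in V,\,\pi(a)\notin V}\chi_a-\sum_{a\notin V,\,\pi(a)\in V}\chi_a\Big)\Big]\\&\ge b\,\Big(\min_{a\in V}h_a-R\max_{a\notin V}h_a\Big)\sum_{k,\pi}Q_k(\pi)\,e(\pi).\end{aligned}$$

If the last sum is positive, the claim follows. Otherwise, no item ever enters or leaves $V$. By the uniform start, $h$ then has average $s/c$ both on $V$ and on its complement, and the claim again follows. □

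Let $y_1\le\dots\le y_m$ be the values $h_1,\dots,h_m$ in increasing order, and put $y_0=h_0$. Apply Lemma 3 to the positions that carry $y_k,\dots,y_m$. This gives $y_k\le R\max(y_{k-1},h_0)$, so by induction

$$y_k\le R^kh_0.\tag{10}$$

Let $n$ be the mean number of unpopular items suggested. The mean loss is $bn/d$. We claim that $n\ge d(\Delta-2)$. This is clear if $n>d\lambda$, so suppose that $n\le d\lambda$.

The number $n$ is also the mean number of popular items not suggested. Hence $(c-m)h_0\le n$, which gives

$$h_0\le\frac{d\lambda^2}{s}=e^{-\Delta}.$$

Let $N=\lfloor d\Delta\rfloor$. Then $N\le d\lambda\le m$ and $R^Nh_0\le e^{N/d-\Delta}\le1$. Only $g$ listed items are not suggested, so (10) yields

$$n\ge\sum_{k=1}^N(1-y_k)-g\ge N-\frac{R}{R-1}-g\ge d\Delta-d-2-g\ge d(\Delta-2).$$

This proves the claim. Finally,

$$\frac1b=s+\frac sd+g+\Big\lceil\frac s\lambda\Big\rceil\le s\Big(1+\frac3\lambda\Big).$$

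The mean loss is therefore at least $(\Delta-2)(1-3/\lambda)/s\ge(\Delta-5)/s$.

**Item 2.** Let $M=c-s>2s$. Give $s$ popular items the probability $1/(2s)$ each, and the other $M$ items the probability $1/(2M)$. Then $r(S)\le1/2$ for every suggestion set. Define $p_t$ by

$$(1-p_t)\big(1-r(S_t)\big)=\tfrac12,$$

so that $0\le p_t\le1/2$. Each user writes in with probability exactly $1/2$. Otherwise, let the user select a suggested item uniformly. Start from a list of unpopular items.

Define the *pattern* of a step to record two things. The first is whether the user wrote in or, if not, which list position was selected. The second is the source of each entry of the new list: a specified old position, the write-in, or another unlisted item. By the choice of user behavior and by invariance under renaming, the pattern is independent of the current list.

Condition on the list and the pattern. A write-in is distributed as $r$ restricted to the unlisted items, so it is popular with probability at most

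$$\beta=\frac{M}{2M-s}\le\frac12+\frac{s}{2M}.$$

By invariance, any other new item is uniform among the unlisted items other than the write-in. It is popular with probability at most $s/(M-1)\le\beta$.

By induction on time, every position holds a popular item with probability at most $\beta$. Hence

$$\mathbb E\,L(S_t)\ge\frac12-\frac\beta2-\frac{s}{2M}\ge\frac14-\frac sM.\qquad\square$$

### A.4 Proof of Theorem 3

For a distribution $\nu$ on lists, put $u=\sqrt{\nu/w}$ and

$$\mathcal E(\nu)=\sum_\sigma\sum_{i\ne\sigma_1}w(\sigma)\,r_i\,\big(u(\sigma^i)-u(\sigma)\big)^2.$$

We show that the loss is small whenever $\mathcal E$ is small, and then that $\mathcal E$ has a small sum over time.

#### A.4.1 The Loss Away from Equilibrium

**Lemma 4.** *For $m\ge3$ and every $\nu$,*

$$\mathbb E_\nu L(\sigma)\le\frac{\ln(4m)+2}{m}+5m^4\mathcal E(\nu).$$

**Proof.** Let $\theta=m^{-2}$ and $G=G(y,\theta)$. For $\tau\in G$, the Cauchy–Schwarz inequality along the path of Lemma 1 gives

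$$u(\tau)^2\le2u(\tau^*)^2+2m\sum_{(\eta,i)}\big(u(\eta^i)-u(\eta)\big)^2,$$

where the sum is over the steps of the path. Multiply by $w(\tau)$. In the first term, use $w(\tau)\le e^{-y}w(\tau^*)$. In the others, use $w(\tau)\le w(\eta)r_i/\theta$, which follows from (a). Summing over $\tau\in G$, and using injectivity and (b), we obtain

$$\nu(G)\le2e^{-y}+2m^3\mathcal E(\nu).$$

Next, for $i\notin\sigma$ and $j=\sigma_m$, equation (4) gives

$$\nu(\sigma)\,r_i\le2\nu(\sigma^i)\,r_j+2w(\sigma)\,r_i\big(u(\sigma^i)-u(\sigma)\big)^2.$$

Sum over the pairs with $\sigma^i\in G$, as in (6). The result is

$$\mathbb E_\nu\big[r_I1_{r_I\ge\theta,\,Y\ge y}\big]\le2\nu(G)+2\mathcal E(\nu)\le4e^{-y}+5m^3\mathcal E(\nu).\tag{11}$$

Let $x=\ln(4m)\le m$. If $r_I<\theta$, the first bound of Lemma 2 gives $L(\sigma)\le1/m$. Together with the second bound, this shows that in all cases

$$L(\sigma)\le\frac{1+x}{m}+\int_x^m r_I1_{r_I\ge\theta,\,Y\ge y}\,dy.$$

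Take expectations and apply (11). □

#### A.4.2 Entropy Dissipation

Let $F(\nu)=\sum_\sigma\nu(\sigma)\ln(\nu(\sigma)/w(\sigma))$. Since $w(\sigma)\le\prod_kr_{\sigma_k}$, the total mass of $w$ is at most one. Hence $F\ge0$.

**Lemma 5.** *If $\nu'=\nu P_t$, then $F(\nu)-F(\nu')\ge\frac{1-p}{2m}\,\mathcal E(\nu)$.*

**Proof.** Consider the two distributions $\nu(\sigma)P_t(\sigma,\tau)$ and $\nu'(\tau)P_t(\tau,\sigma)$ on pairs $(\sigma,\tau)$. By reversibility, the relative entropy of the first with respect to the second is $F(\nu)-F(\nu')$. Relative entropy is at least the sum of squared differences of square roots. With $u'=\sqrt{\nu'/w}$, this gives

$$F(\nu)-F(\nu')\ge\sum_\tau w(\tau)\sum_\sigma P_t(\tau,\sigma)\big(u(\sigma)-u'(\tau)\big)^2.$$

The inner sum is at least the variance of $u$ under $P_t(\tau,\cdot)$. This variance is

$$\frac12\sum_{\sigma,\eta}P_t(\tau,\sigma)P_t(\tau,\eta)\big(u(\sigma)-u(\eta)\big)^2\ge P_t(\tau,\tau)\sum_\sigma P_t(\tau,\sigma)\big(u(\sigma)-u(\tau)\big)^2.$$

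The lemma now follows from (5). □

Let $\sigma^{\circ}$ be the initial list, so that the initial value of $F$ is $\ln(1/w(\sigma^{\circ}))$. Sum Lemma 5 over time, and combine it with Lemma 4 and (9). Since $\ln4<2$, we obtain

$$\sum_{t=1}^T\mathbb E\,L(S_t)\le T\,\frac{\ln m+6}{m}+\frac{10\,m^5}{1-p}\ln\frac1{w(\sigma^{\circ})}.\tag{12}$$

#### A.4.3 Removing the Dependence on the Initial List

Let $\gamma=1/(mT^2)$ and $r'=(1-\gamma)r+\gamma v$, where $v$ is uniform on $\sigma^{\circ}$. Every item of $\sigma^{\circ}$ has $r'_i\ge(mT)^{-2}$. The corresponding weight therefore satisfies

$$\ln\frac1{w'(\sigma^{\circ})}\le m(m+1)\ln(mT).$$

Run the chain (5) for $r$ and for $r'$, with the same functions $p_t(\cdot)$. One step can be realized by drawing $K$, drawing an item from the popularity distribution, and accepting the permitted promotion with probability $1-p_t(D)$. The item draws can be coupled to differ with probability at most $\gamma$. The two sequences of suggestions thus agree up to time $T$, except with probability at most $\gamma T$.

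The losses of a fixed set under $r$ and $r'$, each measured against its own best set, lie in $[0,1]$ and differ by at most $2\gamma$. Hence the two expected total losses differ by at most $\gamma T^2+2\gamma T\le1$. Apply (12) to $r'$. The theorem follows because, for $m\ge3$,

$$10\,m^6(m+1)\ln(mT)+1\le14\,m^7\ln(mT).\qquad\square$$

### A.5 Proof of Theorem 4

**Item 1.** Let $z=(\sigma,K)$ be the state, let $S(z)$ be its suggestion set, and put $q(z)=1-r(S(z))>0$. The state changes only at write-ins. Their conditional probability $(1-p_t)q(z)$ is bounded away from zero, so they occur infinitely often.

By (2), a write-in equals $i\notin S(z)$ with probability $r_i/q(z)$, whatever the history. Observed at write-ins, the list is therefore a time-homogeneous Markov chain. It moves from $\sigma$ to $\sigma^i$ with probability $r_i/(mq)$, where $q$ belongs to the display that permits this move.

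The reverse move has the same display. By (4), the chain is reversible with respect to $\mu$, and it is irreducible as before. The states observed at write-ins thus have the limit frequencies $\bar\mu(\sigma,K)=\mu(\sigma)/m$. This proves item 1.

**Item 2.** Among the first $T$ users, let $T_z$ be the number served in state $z$. Let $N_z$ be the number of these who write in, and let $N=\sum_zN_z$. By item 1 and the strong law for bounded martingale differences, almost surely,

$$N_z=N\bar\mu(z)+o(T),\qquad N_z=q(z)\sum_{t\le T:\,z_t=z}(1-p_t)+o(T).$$

It follows that

$$\frac{N\bar\mu(z)}{(1-p_0)\,q(z)}-o(T)\le T_z\le\frac{N\bar\mu(z)}{(1-p)\,q(z)}+o(T).$$

Summing the lower bounds over $z$ gives $N\le(1-p_0)T/\mathbb E_{\bar\mu}[1/q]+o(T)$. The upper bounds then give, for every function $\varphi\ge0$,

$$\limsup_{T\to\infty}\frac1T\sum_zT_z\,\varphi(z)\le\kappa\,\frac{\mathbb E_{\bar\mu}[\varphi/q]}{\mathbb E_{\bar\mu}[1/q]}.\tag{13}$$

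Take $\varphi(z)=(L(S(z))-\ell)^+$ with $\ell=(1+\ln(\kappa m))/m$. Since $q(z)-L(S(z))$ is constant, $\varphi$ is a nondecreasing function of $q$. It therefore has nonpositive covariance with $1/q$, and the right-hand side of (13) is at most $\kappa\,\mathbb E_{\bar\mu}\varphi$.

By (7) with $x=\ln(\kappa m)$ and by (9),

$$\mathbb E_{\bar\mu}\varphi\le\frac1{\kappa m}+\frac2m.$$

Since $L(S(z))\le\ell+\varphi(z)$, the long-run loss is at most $\ell+(1+2\kappa)/m$, as claimed. □

## References

[1] M. Vojnović, J. Cruise, D. Gunawardena, and P. Marbach, "Ranking and Suggesting Popular Items," *IEEE Trans. Knowledge and Data Eng.*, vol. 21, 2009, doi:10.1109/TKDE.2009.34.

[2] P.P. Analytis, A. Gelastopoulos, and H. Stojic, "Ranking-Based Rich-Get-Richer Processes," arXiv:1910.01066, 2019.

[3] G. Tennenholtz et al., "Ranking with Popularity Bias: User Welfare under Self-Amplification Dynamics," arXiv:2305.18333, 2023.

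[4] F. Radlinski and T. Joachims, "Minimally Invasive Randomization for Collecting Unbiased Preferences from Clickthrough Logs," *Proc. Nat'l Conf. Artificial Intelligence (AAAI)*, 2006.

[5] C. Li, B. Kveton, T. Lattimore, I. Markov, M. de Rijke, C. Szepesvári, and M. Zoghi, "BubbleRank: Safe Online Learning to Re-Rank via Implicit Click Feedback," *Proc. Conf. Uncertainty in Artificial Intelligence (UAI)*, 2019.

[6] R.L. Rivest, "On Self-Organizing Sequential Search Heuristics," *Comm. ACM*, vol. 19, pp. 63-67, 1976.

[7] O.I. Aven, E.G. Coffman Jr., and Y.A. Kogan, *Stochastic Analysis of Computer Storage*. Reidel, 1987.

[8] J. Li, S. Shakkottai, J.C.S. Lui, and V. Subramanian, "Accurate Learning or Fast Mixing? Dynamic Adaptability of Caching Algorithms," arXiv:1701.02214, 2017.

[9] R.I. Phelps and L.C. Thomas, "On Optimal Performance in Self-Organizing Paging Algorithms," *Acta Cybernetica*, 1980.

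[10] N. Gast and B. Van Houdt, "Transient and Steady-State Regime of a Family of List-Based Cache Replacement Algorithms," *Proc. ACM SIGMETRICS*, 2015.

[11] C. Coester, "Transposition Is Nearly Optimal for IID List Update," arXiv:2603.10244, 2026.

[12] C. Mizgerd, "Transposition Achieves OPT+O(1) in Polynomial Time for IID List Update," arXiv:2609.28397, 2026.

[13] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, and D.X. Wu, "Locally Stationary Distributions: A Framework for Analyzing Slow-Mixing Markov Chains," *Proc. IEEE Symp. Foundations of Computer Science (FOCS)*, pp. 203-215, 2024.

[14] M.E. Hellman and T.M. Cover, "Learning with Finite Memory," *Annals of Math. Statistics*, vol. 41, pp. 765-782, 1970.
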